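\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Minimax Optimal Fourier Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong and Han bounded the loss of a ReLU network with a Fourier embedding and a diagonal layer, trained one layer at a time on a noisy mixture of nonlinear periodic functions. With $n$ samples and $m$ embedded frequencies, their bound contains a noise floor and a term of order $m^2/\sqrt n$. It requires odd frequencies, disjoint harmonics and large coefficients. We remove the floor and all three conditions. Once mirrored neurons are tied and the second layer carries a convex penalty, the network learns a mixture of $s$ components of smoothness $r$ in polynomial time, with squared error $O(s\,n^{-2r/(2r+1)}+s\log(mn)/n)$. Training does not use $s$, $r$ or the frequencies. We prove that this is the minimax rate. When the components share few harmonics, the network also attains the exact minimax constant, up to an arbitrarily small tolerance.
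\end{abstract}

\section{Introduction}

Our goal is to recover a periodic mixture
\begin{equation}\label{eq:mixture}
f(\theta)=\sum_{l=1}^{s_0}g_l(\cos(\pi a_l\theta))+\sum_{l=s_0+1}^{s}h_l(\sin(\pi a_l\theta)),\qquad\theta\in[-1,1],
\end{equation}
from $n$ noisy values. Neither the integer frequencies $a_l$ nor the link functions $g_l,h_l$ are known.

There are three difficulties. (1) The range of possible frequencies can be much larger than $n$. (2) A nonlinear link spreads its energy over many multiples of $a_l$, and a method that detects these harmonics one by one pays a logarithmic price for each. (3) Harmonics of different components can coincide, so the components need not be orthogonal or identifiable.

Jeong and Han \cite{JH} proposed to place a diagonal layer and ReLU units after a Fourier embedding \cite{Tancik} with $m$ frequencies, and to train the two layers in turn. Their main result \cite[Theorem 10]{JH} bounds the population loss by an optimization error, an approximation error, and
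\begin{equation}\label{eq:JH}
2\,\E[z^2]+O\big(m^2/\sqrt n\big),
\end{equation}
where $z$ is the noise. The best possible loss is $\frac12\E[z^2]$, so \eqref{eq:JH} does not imply consistency, and its second term is small only for $n\gg m^4$. The theorem assumes that $f$ contains only odd frequencies, that the components have disjoint spectra, and that all nonzero Fourier coefficients exceed a threshold.

We keep their architecture and their layer-wise scheme, and change the training in two ways. First, we tie the weights of each pair of mirrored neurons, a symmetry that \cite{JH} obtains approximately from the odd frequency assumption. Second, we penalize the second layer by the cost of covering its weights with sets of harmonics. These changes make the network statistically optimal.

\subsection{Our contributions}

\begin{itemize}
\item We prove an oracle inequality for every bounded target (Theorem \ref{thm:main}). It has no noise floor and no condition on parity, overlap or coefficient size. One pass through the two layers, with the mini-batch first phase of \cite{JH}, already gives such a bound (Corollary \ref{cor:onepass}). Repeating the two phases makes the estimation error proportional to the squared noise level.

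\item For mixtures with smoothness $r\ge1$ and arbitrary overlaps, the squared error is
\[
O\Big(s\,n^{-\frac{2r}{2r+1}}+\frac{s\log(mn)}{n}\Big)
\]
(Corollary \ref{cor:rates}). The first term has no logarithmic factor. Theorem \ref{thm:lower} gives the matching lower bound.

\item If the noise is Gaussian and few harmonics are shared, the error is asymptotically within a factor $1+14\gamma$ of the minimax error, where $\gamma>0$ is an arbitrary tuning constant. This holds even in comparison with estimators that know the frequencies and the smoothness (Theorem \ref{thm:pinsker}).
\end{itemize}

\subsection{Related work}

Gradient methods on diagonal linear networks adapt to sparse or rapidly decaying coefficients \cite{VKR,Ding}. The result closest to our setting is that of Li and Lin \cite[Theorem 1]{LiLin}, which covers the Fourier basis under random sampling. Their bound, like the Lasso oracle inequalities \cite{BTW}, charges a logarithm to every significant coefficient $\alpha_j$. It is at least of order $\sum_j\min\{\alpha_j^2,\log n/n\}$, and this sum reaches $s(\log n/n)^{2r/(2r+1)}$ on our class (Remark \ref{rem:coord}). We pay one logarithm per component. Unlike \cite{VKR,Ding,LiLin}, we use an explicit penalty.

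Sets of harmonics form overlapping groups. Rigollet and Tsybakov \cite{RT} obtain optimal group sparse rates in fixed design, allowing overlaps, by aggregating exponentially many estimators. Among efficient methods, the bounds of Percival \cite{Percival} for the overlapping group Lasso deteriorate with the overlap, and the greedy method of Jain, Rao and Dhillon \cite{JRD} multiplies the number of groups by a logarithm. Our method runs in polynomial time and has neither loss.

Several ingredients are borrowed. Learning multipliers for a preliminary estimate is Breiman's nonnegative garrote \cite{Breiman}, to which Yuan, Joseph and Zou \cite{YJZ} added linear structural constraints. Our cost for a group is a coding complexity in the sense of \cite{HZM}, and our penalty is the fractional set cover norm of Obozinski and Bach \cite{OB}. Our observation is that when this norm is applied to \emph{bounded multipliers}, and not to the coefficients, it controls the fitted noise directly, so the cover never has to be rounded. The contraction across rounds follows the pattern of \cite{NT}.

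Our rate has the form found by Raskutti, Wainwright and Yu \cite{RWY} for sparse additive models, although here all covariates are functions of one variable. The exact constant is Pinsker's \cite{Pinsker}, and attaining it with data-driven multipliers is a classical idea; see \cite{BD}. A single periodic function with unknown real period was studied by Hall, Reimann and Rice \cite{HRR}, and by Castillo, L\'evy-Leduc and Matias \cite{CLM}, who obtained the exact adaptive constant in white noise. We treat integer frequencies, but allow a growing number of components and random sampling far below the Nyquist rate.

\subsection{Notation}

For functions, $\|\cdot\|_2$ is the $L^2$ norm under the uniform distribution on $[-1,1]$. For matrices, $\|\cdot\|$ is the operator norm and $X_U$ consists of the columns in $U$. For vectors, $\odot$ is the componentwise product, and $u_S$ equals $u$ on $S$ and zero elsewhere. The ReLU function is $\sigma$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants, and $a\ll b$ means $a/b\to0$.

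\subsection{Organization}

Section 2 defines the training procedure and analyzes the diagonal layer. Section 3 approximates mixtures whose harmonics overlap. Section 4 analyzes the second layer and proves the main theorem. Section 5 establishes optimality, and Section 6 discusses limitations.

\section{Learning harmonic features by Fourier diagonal networks}

We observe $y^i=f(\theta^i)+z^i$ for $i=1,\dots,n$. The target $f$ is bounded and the $\theta^i$ are independent and uniform on $[-1,1]$. The $z^i$ are i.i.d., independent of the $\theta^i$, and satisfy $\E e^{tz}\le e^{\kappa^2t^2/2}$ for all $t$. This includes the centered noise with $|z|\le\kappa$ considered in \cite{JH}. We write
\[
v=\kappa^2/n .
\]
Let $x_0=1$, $x_{2p-1}=\sqrt2\cos(\pi p\theta)$ and $x_{2p}=\sqrt2\sin(\pi p\theta)$ be the orthonormal Fourier basis, and let $J=\{0,\dots,2m\}$. Put $\alpha=(\E[fx_j])_{j\in J}$, and $f_S=\sum_{j\in S}\alpha_jx_j$ for $S\subset J$.

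A \emph{harmonic sequence} with integer base $a\ge1$ is the sequence of indices $j(1)<j(2)<\cdots$ of one of the families
\[
\big(\sqrt2\cos(\pi pa\theta)\big)_{p\ge1},\qquad\big(\sqrt2\sin(\pi(2p-1)a\theta)\big)_{p\ge1},\qquad\big(\sqrt2\sin(\pi pa\theta)\big)_{p\ge1}.
\]
For $r\ge1$, let $\cF=\cF(s,r,Q,m_0)$ consist of all functions
\begin{equation}\label{eq:class}
f=\alpha_0+\sum_{l=1}^s\sum_{p\ge1}\alpha_{l,p}\,x_{j_l(p)},\qquad|\alpha_0|\le sQ,\qquad\sum_{p\ge1}p^{2r}\alpha_{l,p}^2\le Q^2\ \text{ for each }l,
\end{equation}
where $j_1,\dots,j_s$ are arbitrary harmonic sequences with bases $a_l\le m_0$.

\begin{rem}[Link functions]
The function $g(\cos(\pi a\theta))$ expands in the first family. For odd $h$, the function $h(\sin(\pi a\theta))$ expands in the second, and for even $h$ it expands in the first with base $2a$. The third family accommodates phase shifts. By Parseval's identity, the Sobolev condition in \eqref{eq:class} holds if the $r$-th derivatives of $g\circ\cos$ and $h\circ\sin$ are bounded by $Q$. Thus these classes contain the mixtures \eqref{eq:mixture}, and Lipschitz links correspond to $r=1$.
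\end{rem}

\subsection{Mirrored networks and the harmonic penalty}

The network of \cite{JH} has one ReLU neuron for each coordinate of the embedding $(x_j,-x_j)_{j\in J}$. As in their experiments, we mirror the constant coordinate too. We give the two neurons of a pair equal diagonal weights and opposite output weights:
\[
\hat f(\theta;w,c)=\sum_{j\in J}\big[c_j\sigma(w_jx_j)-c_j\sigma(-w_jx_j)\big]=\sum_{j\in J}c_jw_jx_j .
\]
Set $X_{ij}=x_j(\theta^i)/\sqrt n$ and $Y_i=y^i/\sqrt n$. The empirical and population risks are
\[
\hat R(w,c)=\tfrac12\|Y-X(c\odot w)\|_2^2,\qquad R(w,c)=\tfrac12\E[z^2]+\tfrac12\|\hat f-f\|_2^2 .
\]

A \emph{comb} is either $\{0\}$ or a nonempty initial segment of a harmonic sequence that is contained in $J$. Every singleton is a comb, and the family $\cH$ of combs has size at most $1+3m(1+\log m)\le4m^2$. Given a parameter $L$ and weights $q=(q_H)_{H\in\cH}\ge0$, define
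\[
q(j)=\sum_{H\ni j}q_H,\qquad\Lambda(q)=\sum_{H\in\cH}q_H\,(|H|+L).
\]
The \emph{harmonic complexity} of $S\subset J$ is
\[
D(S)=\min\big\{\Lambda(q):q\in[0,1]^{\cH},\ q(j)\ge1\text{ for all }j\in S\big\}.
\]
We always have $D(S)\le(1+L)|S|$, while a comb $H$ has $D(H)\le|H|+L$. The second layer is trained over the polytope
\[
\cC=\Big\{(c,q)\in[0,1]^J\times[0,1]^{\cH}:\ c_j\le q(j)\text{ for all }j,\ \ \textstyle\sum_jc_j\le k\Big\}.
\]

\begin{algorithm}[ht]
\caption{Layer-wise training with the harmonic penalty}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} the sample, and $L,k,\lambda,\eta,T$. Set $b^0=0$.
\For{$t=1,\dots,T$}
\State $w^t:=b^{t-1}-\nabla_w\hat R(b^{t-1},\one)=b^{t-1}+X^\top(Y-Xb^{t-1})$ \hfill[diagonal layer]
\State $(c^t,q^t):=$ output of projected SGD over $\cC$, run to accuracy $\eta$, on \hfill[second layer]
\State \qquad\qquad $F(c,q)=\hat R(w^t,c)+\lambda\Lambda(q)$
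\State $b^t:=c^t\odot w^t$ \hfill[rescale $c$ to $\one$; the function is unchanged]
\EndFor
\State \textbf{Output:} $\hat f=\hat f(\cdot\,;w^T,c^T)$
\end{algorithmic}
\end{algorithm}

The SGD step size and length are given in Lemma \ref{lem:sgd}. Fix $\gamma\in(0,1]$ and $\delta\in(0,1/2]$, and put $L_0=\log(2mn/\delta)$. We choose $L$, the integer $k$, and $\lambda$ so that
\begin{equation}\label{eq:param}
\frac{C_0L_0}{\gamma^2}\le L\le k\le\frac{\gamma^2n}{C_0L_0^4},\qquad\lambda=(1+\gamma)^3v,
\end{equation}
where $C_0$ is a sufficiently large universal constant. These choices do not involve $f$. Outside Section \ref{sec:constant}, one may simply take $\gamma=1$, the smallest allowed $L$ and the largest allowed $k$.

\subsection{Analysis of the diagonal layer step}

For $u\in\R^J$ and $(c,q)\in\cC$, define
\[
\|u\|_*=\|u\|_2+\|u\|_1/\sqrt k,\qquad[u]_c=\Big(\sum_jc_ju_j^2\Big)^{1/2}.
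\]
The constraints in $\cC$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
\|c\odot u\|_*\le2[u]_c,\qquad[u]_c^2\le\sum_Hq_H\|u_H\|_2^2,\qquad\sum_jc_j\le\sum_jq(j)\le\Lambda(q).
\end{equation}
Also, $\|u\|_*\le2\|u\|_2$ if $u$ has at most $k$ nonzero entries. Let $\xi=X^\top(z^1,\dots,z^n)^\top/\sqrt n$ be the noise in the gradient.

\begin{lem}\label{lem:event}
Let $\epsilon=CL_0^2\sqrt{k/n}$, so that $\epsilon\le C\gamma/\sqrt{C_0}\le\gamma/16$. With probability at least $1-\delta/2$,
\begin{align}
\|X_U^\top X_U-I\|&\le\epsilon&&\text{for all }U\subset J\text{ with }|U|\le2k,\label{eq:rip}\\
|\inner{u,(X^\top X-I)u'}|&\le\epsilon\|u\|_*\|u'\|_*&&\text{for all }u,u'\in\R^J,\label{eq:bilinear}\\
[\xi]_c^2&\le(1+\gamma)v\,\Lambda(q)&&\text{for all }(c,q)\in\cC.\label{eq:noise}
\end{align}
\end{lem}

\begin{proof}
We use the restricted isometry theorem for bounded orthonormal systems (\cite{RV}, \cite[Theorem 12.32]{FR}). For $N$ orthonormal functions bounded by $\sqrt2$ and $\epsilon\in(0,1)$, it states that $\|X_U^\top X_U-I\|\le\epsilon$ for all $|U|\le d$ with probability at least $1-\delta'$, provided that
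\[
n\ge C\epsilon^{-2}d\max\{\log^2(4d)\log(8N)\log(9n),\ \log(1/\delta')\}.
\]
Taking $N=2m+1$, $d=\min\{2k,N\}$ and $\delta'=\delta/4$ gives \eqref{eq:rip}.

Sort the entries of $u$ by decreasing magnitude and cut them into blocks of size $k$. The $\ell_2$ norm of each block after the first is at most the $\ell_1$ norm of the preceding block divided by $\sqrt k$. Hence the $\ell_2$ norms of the blocks sum to at most $\|u\|_*$. Do the same for $u'$ and apply \eqref{eq:rip} to every pair of blocks. This gives \eqref{eq:bilinear}.

Now condition on a design satisfying \eqref{eq:rip}. The tail bound for quadratic forms of sub-Gaussian vectors \cite[Theorem 2.1]{HKZ} gives
\[
\|\xi_H\|_2\le\sqrt v\,\big(\|X_H\|_F+\sqrt{2t}\,\|X_H\|\big)
\]
with probability at least $1-e^{-t}$. We have $\|X_H\|_F^2\le(1+\epsilon)|H|$. Splitting $H$ into blocks of size $k$ and using $L\le k$, we also have $\|X_H\|^2\le(1+\epsilon)\lceil|H|/k\rceil\le(1+\epsilon)(|H|+L)/L$. Take $t=4L_0$, so that $|\cH|e^{-t}\le\delta/4$. Then, for all combs simultaneously,
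\[
\|\xi_H\|_2^2\le(1+\epsilon)\big(1+\sqrt{8L_0/L}\big)^2v(|H|+L)\le(1+\gamma)v(|H|+L).
\]
Together with \eqref{eq:basic}, this proves \eqref{eq:noise}.
\end{proof}

The next theorem says that after one step, the diagonal weights approximate the Fourier coefficients of $f$ in every seminorm $[\cdot]_c$ that the second layer can select.

\begin{thm}\label{thm:diagonal}
Assume \eqref{eq:rip}--\eqref{eq:noise}. Let $\beta,b\in\R^J$ and $w=b+X^\top(Y-Xb)$. Put
\[
\rho=(f(\theta^i)/\sqrt n)_{i\le n}-X\beta,\qquad\vartheta=2\|\rho\|_2+\epsilon\|b-\beta\|_* .
\]
Then $w-\beta=\xi+e$ and $X^\top(Y-X\beta)=\xi+e'$, where $e'=X^\top\rho$ and $e=e'+(I-X^\top X)(b-\beta)$. For all $u$ and all $(c,q)\in\cC$,
\begin{equation}\label{eq:e}
|\inner{e,u}|,\ |\inner{e',u}|\le\vartheta\|u\|_*,\qquad[e]_c,\ [e']_c\le2\vartheta .
\end{equation}
Consequently, both $[w-\beta]_c^2$ and $[X^\top(Y-X\beta)]_c^2$ are at most $(1+\gamma)^2v\Lambda(q)+8\vartheta^2/\gamma$.
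\end{thm}

\begin{proof}
The two identities follow by substituting $Y_i=(X\beta+\rho)_i+z^i/\sqrt n$. By \eqref{eq:bilinear}, $\|Xu\|_2\le2\|u\|_*$, so $|\inner{e',u}|\le2\|\rho\|_2\|u\|_*$. Another use of \eqref{eq:bilinear} gives the bound for $\inner{e,u}$. Taking $u=c\odot e$ and using \eqref{eq:basic} yields $[e]_c^2\le2\vartheta[e]_c$, and the same argument applies to $e'$. The last claim follows from \eqref{eq:noise} and $[\xi+e]_c^2\le(1+\gamma)[\xi]_c^2+(1+1/\gamma)[e]_c^2$.
\end{proof}

\section{Approximation of overlapping periodic mixtures}

If each component is truncated after $M$ harmonics, the discarded tails can add coherently, and the squared error can be of order $s^2Q^2M^{-2r}$. To reduce $s^2$ to $s$, we also keep the frequencies at which many tails meet. A fractional cover lets the components share the cost of these frequencies.

\begin{lem}\label{lem:cover}
Let $j(\cdot)$ be a harmonic sequence and let $1\ge\psi_1\ge\psi_2\ge\dots\ge0$. There is $q\ge0$ such that $q(j(p))=\psi_p$ whenever $j(p)\in J$, and $\Lambda(q)\le\sum_p\psi_p+L$.
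\end{lem}

\begin{proof}
Replace $\psi_p$ by zero when $j(p)\notin J$, and give the comb $\{j(1),\dots,j(p)\}$ the weight $\psi_p-\psi_{p+1}$. The cost is $\sum_p(\psi_p-\psi_{p+1})(p+L)=\sum_p\psi_p+L\psi_1$.
\end{proof}

We will add several such covers and then truncate each weight $q_H$ at one. Truncation does not change $\min\{1,q(j)\}$ and does not increase $\Lambda(q)$.

\begin{lem}\label{lem:approx}
Let $f\in\cF$ and $M>0$. Put $\phi_p=\min\{1,(M/p)^{2r}\}$ and
\[
S=S(M)=\{0\}\cup\Big\{j\in J:\sum_{(l,p):\,j_l(p)=j}\phi_p\ge1\Big\}.
\]
\begin{enumerate}
\item[(a)] We have $|S|\le1+2sM$, $D(S)\le1+2sM+(s+1)L$, and
\[
\|\alpha_{J\setminus S}\|_2^2\le sQ^2M^{-2r},\qquad\|f-f_J\|_2\le sQ(2m_0/m)^r .
\]
\item[(b)] If $m\ge2m_0\sqrt sM$, then $\|f-f_S\|_2^2\le2sQ^2M^{-2r}$, and the absolute values of the Fourier coefficients of $f-f_S$ sum to at most $sQM^{-r}\sqrt{2M}$.
\end{enumerate}
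\end{lem}

\begin{proof}
Since $r\ge1$, we have $\sum_p\phi_p\le\int_0^\infty\min\{1,(M/t)^{2r}\}\,dt\le2M$. This gives the bound on $|S|$. Adding the $s$ covers from Lemma \ref{lem:cover} and the comb $\{0\}$ gives the bound on $D(S)$.

Let $j\in J\setminus S$, and let the following sums run over the pairs with $j_l(p)=j$. Then $\sum\phi_p<1$, so each of these $\phi_p$ equals $(M/p)^{2r}$. By the Cauchy--Schwarz inequality,
\[
\alpha_j^2=\Big(\sum\alpha_{l,p}\Big)^2\le\Big(\sum\phi_p\Big)\sum\frac{\alpha_{l,p}^2}{\phi_p}\le M^{-2r}\sum p^{2r}\alpha_{l,p}^2 .
\]
Summing over $j$ bounds $\|\alpha_{J\setminus S}\|_2^2$. If $j_l(p)\notin J$, then $p>m/(2m_0)$. Each component therefore has norm at most $Q(2m_0/m)^r$ outside $J$, which completes (a).

Under the condition in (b), $sQ(2m_0/m)^r\le\sqrt s\,QM^{-r}$, which gives the first claim. Moreover, $j_l(p)\in S$ for every $p\le M$. The second claim follows from
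$\sum_{p>M}|\alpha_{l,p}|\le QM^{-r}(\sum_{p>M}\phi_p)^{1/2}$.
\end{proof}

\section{Training the second layer}

For fixed $w$, the objective $F(c,q)=\hat R(w,c)+\lambda\Lambda(q)$ is convex. We call a point of $\cC$ an \emph{$\eta$-minimizer} if its value is at most $\min_{\cC}F+\eta$. The following standard estimate shows that SGD finds one.

\begin{lem}\label{lem:sgd}
Let $R_0=(2m+1+|\cH|)^{1/2}$ and
\[
G=\sqrt2\|w\|_2\big(\sqrt2\|w\|_1+\max_i|y^i|\big)+\lambda(m+L)|\cH|^{1/2}.
\]
Run $T'\ge CR_0^2G^2\eta^{-2}\log(4T/\delta)$ steps of projected SGD with step size $R_0/(G\sqrt{T'})$, drawing one data point uniformly at each step. Given $w$ and the sample, the average iterate is an $\eta$-minimizer with probability at least $1-\delta/(4T)$.
\end{lem}

\begin{proof}
The diameter of $\cC$ is at most $R_0$, and each stochastic gradient $g_i$ has norm at most $G$. Let $p_i$ be the iterates and $p^*$ a minimizer. Telescoping $\|p_i-p^*\|_2^2$ gives $\sum_i\inner{g_i,p_i-p^*}\le R_0G\sqrt{T'}$. The terms $\inner{\nabla F(p_i)-g_i,p_i-p^*}$ are martingale differences bounded by $2R_0G$. By Azuma's inequality, their sum is at most $R_0G\sqrt{8T'\log(4T/\delta)}$ with the stated probability. Add the two bounds, divide by $T'$, and use convexity.
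\end{proof}

The next lemma is the central step. Outside the comparison set $S$, the correlation of the fitted network with the noise is linear in $c$, and the penalty absorbs it.

\begin{lem}\label{lem:second}
Assume \eqref{eq:rip} and \eqref{eq:bilinear}. Let $|S|\le k$, let $\beta$ be supported on $S$, and let $w\in\R^J$. Put $\zeta=w-\beta$ and $\zeta'=X^\top(Y-X\beta)$. Suppose that $\lambda,\omega\ge0$ are any numbers such that
\begin{equation}\label{eq:hyp}
\max\{[\zeta]_c^2,[\zeta']_c^2\}\le\frac{\lambda\Lambda(q)}{1+\gamma}+\omega\qquad\text{for all }(c,q)\in\cC .
\end{equation}
Then every $\eta$-minimizer $(\hat c,\hat q)$ of $F$ satisfies
\[
\|\hat c\odot w-\beta\|_*^2+\lambda\Lambda(\hat q)\lesssim\gamma^{-1}\big(\lambda D(S)+\omega+\eta\big).
\]
\end{lem}

\begin{proof}
Let
\[
u=\hat c\odot w-\beta,\qquad a^2=\frac{\lambda D(S)}{1+\gamma}+\omega,\qquad\hat a^2=\frac{\lambda\Lambda(\hat q)}{1+\gamma}+\omega .
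\]
The indicator $\one_S$, together with a cheapest cover of $S$, belongs to $\cC$, and $\one_S\odot w-\beta=\zeta_S$. Comparing the two values of $F$ and expanding the squares gives
\begin{equation}\label{eq:compare}
\|Xu\|_2^2+2\lambda\Lambda(\hat q)\le\|X\zeta_S\|_2^2+2\inner{\zeta',u-\zeta_S}+2\lambda D(S)+2\eta .
\end{equation}
By \eqref{eq:hyp}, $\|\zeta_S\|_2$ and $\|\zeta'_S\|_2$ are at most $a$. Hence $\|X\zeta_S\|_2^2\le2a^2$ and $|\inner{\zeta',\zeta_S}|\le a^2$. For $j\notin S$ we have $u_j=\hat c_j\zeta_j$. Therefore, by \eqref{eq:hyp} and \eqref{eq:basic},
\[
\inner{\zeta',u}\le a\|u\|_2+[\zeta']_{\hat c}[\zeta]_{\hat c}\le a\|u\|_2+\hat a^2,\qquad\|u\|_*\le2\|u\|_2+2\hat a .
\]
Since $\epsilon\le\gamma/16$, inequality \eqref{eq:bilinear} now gives
\[
\|Xu\|_2^2\ge\|u\|_2^2-8\epsilon(\|u\|_2^2+\hat a^2)\ge\tfrac12\|u\|_2^2-\tfrac\gamma2\hat a^2 .
\]
Insert these bounds into \eqref{eq:compare}. Using $2\lambda\Lambda(\hat q)=(2+2\gamma)(\hat a^2-\omega)$ and $2a\|u\|_2\le\frac14\|u\|_2^2+4a^2$, we obtain
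\[
\tfrac14\|u\|_2^2+\gamma\hat a^2\le8a^2+4\omega+2\lambda D(S)+2\eta .
\]
The claim follows because $\|u\|_*^2\le8(\|u\|_2^2+\hat a^2)$ and $\lambda\Lambda(\hat q)\le2\hat a^2$.
\end{proof}

\subsection{Generalization error}

We measure the approximation error of $S\subset J$ by
\[
\cA(S)=\|f-f_S\|_2^2+\frac{\log(4/\delta)}{n}\|f-f_S\|_\infty^2 .
\]
We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $f$ be any bounded function, and run Algorithm \ref{alg} with parameters satisfying \eqref{eq:param}. With probability at least $1-\delta$,
\[
2R(w^T,c^T)-\E[z^2]=\|\hat f-f\|_2^2\le\frac C{\gamma^2}\Big(\min_{S\subset J,\ |S|\le k}\Big\{\cA(S)+\frac{\kappa^2D(S)}n\Big\}+\eta\Big)+8\cdot4^{-T}\|f\|_2^2 .
\]
\end{thm}

\begin{proof}
Fix any $S$ with $|S|\le k$. Take $\beta=\alpha_S$ and define $\rho$ as in Theorem \ref{thm:diagonal}. A random variable $W\in[0,1]$ satisfies $\E e^W\le e^{2\E W}$. Apply this to $W=(f-f_S)^2(\theta^i)/\|f-f_S\|_\infty^2$, with $0/0=0$. Markov's inequality then gives $\|\rho\|_2^2\le2\cA(S)$ with probability at least $1-\delta/4$. We intersect this event with that of Lemma \ref{lem:event} and those of Lemma \ref{lem:sgd} for all $T$ rounds. The total failure probability is at most $\delta$.

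Let $d_t=\|b^t-\beta\|_*$. By Theorem \ref{thm:diagonal} and the choice of $\lambda$, condition \eqref{eq:hyp} holds in round $t$ with $\omega\lesssim\gamma^{-1}(\cA(S)+\epsilon^2d_{t-1}^2)$. Lemma \ref{lem:second} gives
\[
d_t^2+\lambda\Lambda(q^t)\le C\gamma^{-2}\big(\cA(S)+vD(S)+\eta\big)+C\gamma^{-2}\epsilon^2d_{t-1}^2 .
\]
For $C_0$ large enough, $C\gamma^{-2}\epsilon^2\le1/4$. Since $d_0\le2\|f\|_2$, induction yields
\begin{equation}\label{eq:rounds}
d_t^2+\lambda\Lambda(q^t)\le2C\gamma^{-2}\big(\cA(S)+vD(S)+\eta\big)+4^{1-t}\|f\|_2^2\qquad(0\le t\le T),
\end{equation}
where $q^0=0$. Finally, $\|\hat f-f\|_2^2\le2d_T^2+2\|f-f_S\|_2^2$. We apply this to the minimizing set $S$, which is not random.
\end{proof}

On the same event, \eqref{eq:rounds} bounds all the iterates $b^t$. The number of SGD steps per round is then polynomial in $m$, $n$, $1/\eta$, $\log T$, $\kappa$, $\|f\|_\infty$ and $\max_i|y^i|$. Each projection is a convex quadratic program in $O(m\log(2m))$ variables, so training takes polynomial time.

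For $\kappa>0$, define the effective number of harmonics per component by
\[
P=(Q^2/v)^{1/(2r+1)},\qquad\text{so that}\qquad Q^2P^{-2r}=vP .
\]

\begin{cor}\label{cor:rates}
Let $f\in\cF(s,r,Q,m_0)$, $\eta\le v$ and $4^T\ge s^2Q^2/v$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $1+2sP\le k$ and $m\ge2m_0\sqrt sP$ (for which $m=m_0n$ suffices), then
\[
\|\hat f-f\|_2^2\lesssim\frac{sv(P+L)}{\gamma^2}=\frac1{\gamma^2}\Big(s\,Q^{\frac2{2r+1}}\Big(\frac{\kappa^2}n\Big)^{\frac{2r}{2r+1}}+\frac{\kappa^2sL}n\Big).
\]
\item[(b)] If $f$ has the form \eqref{eq:mixture} with polynomial links of degree at most $\nu$, and $1+s\nu\le k$ and $m\ge m_0\nu$, then $\|\hat f-f\|_2^2\lesssim\gamma^{-2}\kappa^2s(\nu+L)/n$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\|f\|_2\le2sQ$, the last term in Theorem \ref{thm:main} is at most $32v$. For (a), take $S=S(P)$. Lemma \ref{lem:approx} gives $|S|\le k$, $D(S)\lesssim s(P+L)$ and
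\[
\|f-f_S\|_2^2\le2svP,\qquad\|f-f_S\|_\infty^2\le4sP\cdot svP .
\]
As $2sP\log(4/\delta)\le kL_0\le n$, we obtain $\cA(S)\le4svP$. For (b), $f=f_S$ for a set $S$ that is a union of at most $2s+1$ combs of total size at most $1+s\nu$.
\end{proof}

Repeating the two phases is needed only to make the estimation error scale with $\kappa^2$. To see this, suppose that $|z|\le\kappa$ and put $\kappa_f=\|f\|_\infty+\kappa$. Run the first phase of \cite{JH} on mirrored weights, as follows. Split the sample into $T_1$ batches of equal size, fix $c=c_0\one$ with $c_0>0$, and start from $w=0$. On batch $t$, take one gradient step in $w$ with weight decay $\mu>0$ and step size $1/(\mu t)$. Then multiply $w$ by $\mu/c_0$ and train the second layer once, as in Algorithm \ref{alg}.

\begin{cor}\label{cor:onepass}
Let $\gamma=1$, let $L,k$ satisfy \eqref{eq:param}, and let $c_0^2/\mu\le1/(12m\sqrt n)$. Take $\lambda=C_1\kappa_f^2/n$ with a sufficiently large universal constant $C_1$. With probability at least $1-2\delta$, this single pass gives
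\[
\|\hat f-f\|_2^2\lesssim\min_{|S|\le k}\big\{\cA(S)+\kappa_f^2D(S)/n\big\}+\eta .
\]
\end{cor}

\begin{proof}
Write $x=(x_j)_{j\in J}$, let $\hat\E_t$ be the average over batch $t$, and let $\tilde w^t$ be the $t$-th iterate multiplied by $\mu/c_0$. Then
\[
t\tilde w^t=(t-1)\tilde w^{t-1}+\hat\E_t[yx]-(c_0^2/\mu)\,\hat\E_t\big[\inner{\tilde w^{t-1},x}x\big].
\]
The entries of the last term are bounded by $\|\tilde w^{t-1}\|_\infty/(2\sqrt n)$. By induction, $\|\tilde w^t\|_\infty\le3\kappa_f$, and so $w=\tilde w^{T_1}$ satisfies $\|w-X^\top Y\|_\infty\le2\kappa_f/\sqrt n$.

We use Talagrand's inequality \cite{Bousquet} in the following form. Let $Z_i$ be i.i.d.\ centered vectors with $\|Z_i\|_2\le B$ and covariance at most $\varsigma^2I$. With probability at least $1-e^{-t}$,
\[
\Big\|\sum_{i\le n}Z_i\Big\|_2\lesssim(n\E\|Z_1\|_2^2)^{1/2}+\varsigma\sqrt{nt}+Bt .
\]
For $Z_i=(y^ix(\theta^i)-\alpha)_H$ we have $\E\|Z_1\|_2^2\le\kappa_f^2|H|$, $\varsigma=\kappa_f$ and $B=3\kappa_f\sqrt{|H|}$. Take $t=4L_0$ and note that $t^2\lesssim n$. With probability at least $1-\delta/4$, all combs then satisfy $\|(w-\alpha)_H\|_2^2\lesssim\kappa_f^2(|H|+L)/n$. By \eqref{eq:basic},
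\[
[w-\alpha_S]_c^2\lesssim\kappa_f^2\Lambda(q)/n+\|f-f_S\|_2^2\qquad\text{on }\cC .
\]
Theorem \ref{thm:diagonal} with $b=\beta=\alpha_S$ bounds $[\zeta']_c$. On the events used in Theorem \ref{thm:main}, condition \eqref{eq:hyp} therefore holds with $\omega\lesssim\cA(S)$, and Lemma \ref{lem:second} finishes the proof.
\end{proof}

\begin{rem}[Comparison with \cite{JH}]
In the regime $n\gg m^4$ required by \eqref{eq:JH}, the choice $S=J$ is admissible for fixed $\delta$ and the largest $k$, and $D(J)\le2m+1+3L$. This choice alone replaces \eqref{eq:JH} by $\frac12\E[z^2]+O((m+L)/n)$, with an approximation error of order $\|f-f_J\|_\infty^2$ as in \cite{JH}. Corollary \ref{cor:rates} further reduces the dependence on $m$ to a logarithm.
\end{rem}

\begin{rem}[A box constraint is not enough]
Let $f=0$ and $2m+1\le k$, so that $w^1=\xi$. Suppose that $c$ minimizes $\hat R(\xi,c)$ over $[0,1]^J$ with no penalty. Comparison with $c=\one$ gives $\|\hat f\|_2\ge(1-\epsilon)\|\xi\|_2/2$ under \eqref{eq:rip}. Since $\E\|\xi\|_2^2=(2m+1)\E[z^2]/n$, the network fits a constant fraction of the noise in the whole band.
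\end{rem}

\section{Optimality}

In this section $z\sim N(0,\kappa^2)$ with $\kappa>0$. Given harmonic sequences $j_1,\dots,j_s$ with bases $a_1,\dots,a_s$, let $V$ be the set of indices that lie in at least two of them. Call a pair $(l,p)$ \emph{shared} if $j_l(p)\in V$. The frequency of $j_l(p)$ is $pa_l$ or $(2p-1)a_l$, and $ia_l$ is a multiple of $a_{l'}$ only if $a_{l'}/\gcd(a_l,a_{l'})$ divides $i$. Thus, for every $t>0$,
\begin{equation}\label{eq:shared}
\#\{\text{shared }(l,p):p\le t\}\le2\chi t,\qquad\text{where }\chi=\sum_{l\ne l'}\frac{\gcd(a_l,a_{l'})}{a_{l'}} .
\end{equation}

\subsection{The minimax rate}

\begin{thm}\label{thm:lower}
Suppose that $m_0\ge16s^2$ and $Q^2\ge v\log m_0$. For every estimator $\tilde f$ there is $f\in\cF$ such that, with probability at least $1/4$,
\[
\|\tilde f-f\|_2^2\gtrsim sv(P+\log m_0).
\]
Over the mixtures \eqref{eq:mixture} with $a_l\le m_0$ and arbitrary polynomial links of degree at most $\nu\ge1$, the same holds with $\nu$ in place of $P$.
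\end{thm}

\begin{proof}
We use a version of Fano's argument. Let $A\ge2$. Suppose that functions $\varphi_{i,a}$, for $i\le d$ and $a\le A$, have squared norm $t$, are orthogonal for different $i$, and satisfy $\|\varphi_{i,a}-\varphi_{i,a'}\|_2^2\ge2t$ for $a\ne a'$. Draw $W$ uniformly from $\{1,\dots,A\}^d$ and let the target be $f_W=\sum_i\varphi_{i,W_i}$. Let $f_{\tilde W}$ be the member of this family nearest to $\tilde f$. If $\|\tilde f-f_W\|_2^2<td/8$, then $\tilde W$ and $W$ agree in more than $3d/4$ places. Let $p_1$ be the probability of such agreement.

Let $p_0$ be the probability of the same event when the data come from the zero function, independently of $W$. The binary relative entropy satisfies $\mathrm{kl}(3/4,p)\gtrsim\log(1/p)$ for $p\le2/3$. Markov's inequality gives $p_0\le2/3$, and Chernoff's bound gives $\log(1/p_0)\ge d\,\mathrm{kl}(3/4,1/A)\gtrsim d\log A$. The relative entropy between the two joint laws is $td/(2v)$. If $p_1\ge3/4$, data processing therefore gives
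\[
td/(2v)\ge\mathrm{kl}(p_1,p_0)\gtrsim d\log A .
\]
This fails for $t=c_1v\log A$ with a small universal $c_1\le1$. For this $t$, some $f_W$ forces a squared error of at least $c_1vd\log A/8$ with probability at least $1/4$.

First take $d=s$, $A=\lfloor m_0/s\rfloor\ge\sqrt{m_0}$ and $\varphi_{i,a}=\sqrt{2t}\cos(\pi((i-1)A+a)\theta)$. Since $t\le Q^2$, all targets lie in $\cF$. This gives the term $sv\log m_0$.

Next take the cosine sequences with $a_l=m_0-l+1$. Here $\gcd(a_l,a_{l'})\le s$, so $\chi\le2s^3/m_0\le s/8$. Since $P\ge1$, \eqref{eq:shared} shows that there are $d\ge sP/4$ unshared pairs with $p\le P$. For each of them use the $A=2$ functions $\pm\sqrt t\,x_{j_l(p)}$. All targets lie in $\cF$ because $tP^{2r+1}\le Q^2$. This gives the term $svP$.

Finally, $\cos(\pi pa\theta)$ is a polynomial of degree $p$ in $\cos(\pi a\theta)$, so the same two constructions prove the last claim.
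\end{proof}

Take $\gamma=1$, $\delta=1/8$ and $L=C_0L_0$. Under the hypotheses of both results, Theorem \ref{thm:lower} matches Corollary \ref{cor:rates}(a) up to a constant whenever $\log(mn)=O(P+\log m_0)$. This is the case for $m=m_0n$ and fixed $r,Q,\kappa$, uniformly in $s$ and $m_0$.

\begin{rem}\label{rem:coord}
In the second construction, put the coefficient $\sqrt{v\log n}$ on every unshared pair with $p\le(Q^2/(v\log n))^{1/(2r+1)}$. The resulting $f$ lies in $\cF$, and if $Q^2\ge v\log n$, then
\[
\sum_j\min\{\alpha_j^2,v\log n\}\gtrsim svP(\log n)^{2r/(2r+1)} .
\]
Hence bounds of this coordinatewise form cannot give the minimax rate.
\end{rem}

\subsection{The minimax constant}\label{sec:constant}

We now fix $r$ and $\gamma$ and let $n\to\infty$. All other quantities may depend on $n$. Let $\cF_0\subset\cF$ consist of the functions \eqref{eq:class} built on a given list of harmonic sequences. Define
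\[
\Delta=(2r+1)^{\frac1{2r+1}}\Big(\frac r{r+1}\Big)^{\frac{2r}{2r+1}}s\,Q^{\frac2{2r+1}}\Big(\frac{\kappa^2}n\Big)^{\frac{2r}{2r+1}} .
\]
This is $s$ times Pinsker's risk for one Sobolev ellipsoid, and it has order $svP$.

\begin{thm}\label{thm:pinsker}
Run Algorithm \ref{alg} with $\delta=1/n$, $\lambda=(1+\gamma)^3v$, $\eta\le v$ and $4^T\ge s^2Q^2/v$. Suppose that
\begin{equation}\label{eq:regime}
L_0\ll L\ll P,\qquad sP\ll k\ll n/L_0^4,\qquad m_0\sqrt sP\ll m,\qquad L\chi\ll s .
\end{equation}
Then, for every $\tau\in(0,1)$,
\begin{align}
\sup_{f\in\cF_0}\PP\big(\|\hat f-f\|_2^2>(1+14\gamma+\tau)\Delta\big)&\to0,\label{eq:upper}\\
\inf_{\tilde f}\sup_{f\in\cF_0}\PP\big(\|\tilde f-f\|_2^2>(1-\tau)\Delta\big)&\to1.\label{eq:lower}
\end{align}
The infimum is over all estimators, including those that know $\cF_0$.
\end{thm}

For example, let $Q$ and $\kappa$ be fixed, let $s\le\sqrt n$, and let $m_0$ be polynomial in $n$. The choices $m=m_0n$, $L=L_0^2$, $k=\lfloor n/L_0^5\rfloor$ and $T=\lceil L\rceil$ use none of $s$, $r$, $Q$ or the bases, and they satisfy every condition except possibly the one on $\chi$. That condition holds if $s=1$, or if the bases are pairwise coprime and $sL\ll\min_la_l$.

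\begin{proof}
Let $P_*=((r+1)(2r+1)/r)^{1/(2r+1)}P$, and let $\psi_p=(1-(p/P_*)^r)_+$ be Pinsker's filter. Riemann sums give
\begin{equation}\label{eq:riemann}
sv\sum_p\psi_p\sim\Delta,\qquad sQ^2P_*^{-2r}+sv\sum_p\psi_p^2\sim\Delta,\qquad v\sum_{p<P_*}p^{2r}\big((P_*/p)^r-1\big)\sim Q^2 .
\end{equation}
Choose $K\to\infty$ so slowly that $K^2L_0\ll L$, $K^3\ll P$, $KsP\ll k$ and $KL\chi\ll s$. Note that $\epsilon\to0$.

To prove \eqref{eq:upper}, fix any sequence of targets in $\cF_0$. We work on the event in the proof of Theorem \ref{thm:main} for $S=S(P)$, intersected with finitely many further events whose probabilities tend to one. All $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic on this intersection.

\medskip\noindent\emph{Step 1: reduction to a coordinatewise objective.}
Write $(w,\hat c,\hat q)=(w^T,c^T,q^T)$ and $\zeta=w-\alpha$. Lemma \ref{lem:approx} and $sP\le k$ give $\|\alpha_{J\setminus S}\|_*^2=O(\Delta)$. By \eqref{eq:rounds} and the estimates in Corollary \ref{cor:rates},
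\[
\|b^{T-1}-\alpha\|_*^2+\|b^T-\alpha\|_*^2=O(\Delta),\qquad\Lambda(\hat q)=O(sP).
\]
Apply Theorem \ref{thm:diagonal} with $\beta=\alpha$ and $b=b^{T-1}$. For this $\beta$, Lemma \ref{lem:approx}(a) gives $\E\|\rho\|_2^2=\|f-f_J\|_2^2=o(\Delta)$. By Markov's inequality we may assume that $\vartheta=o(\sqrt\Delta)$ in \eqref{eq:e}.

Define
\begin{align*}
u(c)&=c\odot w-\alpha=c\odot\zeta-(\one-c)\odot\alpha,\\
\Phi(c)&=\|u(c)\|_2^2-2\inner{\zeta,u(c)}=\|(\one-c)\odot w\|_2^2-\|\zeta\|_2^2 .
\end{align*}
Call $(c,q)\in\cC$ \emph{moderate} if $\Lambda(q)=O(sP)$ and $\|(\one-c)\odot\alpha\|_*^2=O(\Delta)$. For a moderate pair, \eqref{eq:basic}, \eqref{eq:noise} and \eqref{eq:e} give $[\zeta]_c^2=[\xi]_c^2+o(\Delta)=O(\Delta)$ and $\|u(c)\|_*^2=O(\Delta)$. Expanding the empirical risk and using \eqref{eq:bilinear} and \eqref{eq:e}, we get
\begin{equation}\label{eq:reduce}
2F(c,q)=\|Y-X\alpha\|_2^2+\Phi(c)+2\lambda\Lambda(q)+o(\Delta).
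\end{equation}

The pair $(\hat c,\hat q)$ is moderate, because $(\one-\hat c)\odot\alpha=\hat c\odot\zeta-(b^T-\alpha)$. Let $\bar c_j=\min\{1,\hat q(j)\}$. Then $\bar c\ge\hat c$ and $\sum_j\bar c_j\le\Lambda(\hat q)\le k$ for large $n$, so $(\bar c,\hat q)$ belongs to $\cC$ and is moderate. Since $(1-\hat c_j)^2\ge(1-\bar c_j)^2+(\bar c_j-\hat c_j)^2$,
\[
\|u(\bar c)-u(\hat c)\|_2^2\le\Phi(\hat c)-\Phi(\bar c)\le o(\Delta),
\]
where the last inequality uses \eqref{eq:reduce} and $\eta$-minimality. In particular, $\Phi(\bar c)\le\Phi(\hat c)$ and $\|u(\hat c)\|_2^2=\|u(\bar c)\|_2^2+o(\Delta)$. Moreover,
\[
\|u(\bar c)\|_2^2=\Phi(\bar c)+2[\zeta]_{\bar c}^2-2\inner{\zeta,(\one-\bar c)\odot\alpha}.
\]
Replacing $\zeta$ by $\xi$ in the last two terms costs $o(\Delta)$, and $[\xi]_{\bar c}^2\le\lambda\Lambda(\hat q)$. Hence
\begin{equation}\label{eq:step1}
\|\hat f-f\|_2^2\le\Phi(\hat c)+2\lambda\Lambda(\hat q)-2\inner{\xi,(\one-\bar c)\odot\alpha}+o(\Delta).
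\end{equation}

\medskip\noindent\emph{Step 2: the cross term.}
We show that $-\inner{\xi,(\one-\bar c)\odot\alpha}\le o(\Delta)$. Partition $J$ into the nonrandom sets
\[
U_1=\{j:\alpha_j^2>K^2v\},\qquad U_2=S(KP)\setminus U_1,\qquad U_3=J\setminus(U_1\cup U_2).
\]
Lemma \ref{lem:approx}(a) with $M=PK^{-2/(2r+1)}$ gives
\[
|U_1|\le|S(M)|+\frac{sQ^2M^{-2r}}{K^2v}\le1+3sM=o(sP).
\]
Thus $\E\|\xi_{U_1}\|_2^2=v|U_1|=o(\Delta)$, and $U_1$ contributes $o(\Delta)$ by the Cauchy--Schwarz inequality.

Lemma \ref{lem:approx}(a) also gives $|U_2|\le1+2sKP\le k$ and $\|\alpha_{U_3}\|_2^2=o(\Delta)$. The centered variable $\inner{\xi,\alpha_{U_2\cup U_3}}$ has variance $v\|\alpha_{U_2\cup U_3}\|_2^2=O(K^3v\Delta)=o(\Delta^2)$, so it is $o(\Delta)$. In addition, $\inner{\xi,\bar c\odot\alpha_{U_3}}\le[\xi]_{\bar c}\|\alpha_{U_3}\|_2=o(\Delta)$.

It remains to bound $\inner{\xi,\bar c\odot\alpha_{U_2}}=Z_{\hat q}$ from above, where
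\[
Z_q=\sum_{j\in U_2}\xi_j\alpha_j\min\{1,q(j)\}.
\]
Let $q$ range over the nonnegative vectors with $\Lambda(q)\le C'sP$, where the constant $C'$ is large enough to include $\hat q$. Condition on a design satisfying \eqref{eq:rip}. Then $\xi_{U_2}$ is centered Gaussian with covariance at most $2vI$. Let $g_j$ be independent standard Gaussians and put
\[
Z'_q=\sqrt{2v}\sum_{j\in U_2}g_j\alpha_jq(j)=\sum_Hq_H(|H|+L)N_H,\qquad N_H=\frac{\sqrt{2v}}{|H|+L}\sum_{j\in H\cap U_2}g_j\alpha_j .
\]
Because $\min\{1,\cdot\}$ is $1$-Lipschitz, every increment of $Z$ has variance at most that of the corresponding increment of $Z'$. The Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Vershynin} then gives $\E\sup_qZ_q\le\E\sup_qZ'_q$. Each $N_H$ has variance at most $2K^2v^2|H|/(|H|+L)^2\le K^2v^2/(2L)$. Therefore
\[
\E\sup_qZ_q\le C'sP\;\E\max_H(N_H)_+\le C'sP\,Kv\sqrt{\log(1+|\cH|)/L}=o(\Delta).
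\]
The supremum is nonnegative since $Z_0=0$, so Markov's inequality completes this step.

\medskip\noindent\emph{Step 3: comparison with Pinsker's filter.}
Set $c_j^*=\psi_p$ if $j=j_l(p)\in J\setminus V$. Set $c_j^*=1$ on $\{0\}\cup(V\cap S(KP))$, and $c^*_j=0$ elsewhere. All indices $j_l(p)$ with $p<P_*$ lie in $J$ for large $n$. With $\phi_p$ defined for $M=KP$, the count \eqref{eq:shared} and the monotonicity of $\phi_p$ give
\[
|V\cap S(KP)|\le\sum_{\text{shared }(l,p)}\phi_p\le2\chi\int_0^\infty\min\{1,(KP/t)^{2r}\}\,dt\le4\chi KP .
\]
Cover these indices and $0$ by singletons, and cover the filters by Lemma \ref{lem:cover}. This produces $q^*$ with $(c^*,q^*)\in\cC$ and
\[
\Lambda(q^*)\le s\sum_p\psi_p+sL+(1+L)(1+4\chi KP)=s\sum_p\psi_p+o(sP).
\]
Since $1-\psi_p\le(p/P_*)^r$, Lemma \ref{lem:approx}(a) gives
\[
\|(\one-c^*)\odot\alpha\|_2^2\le sQ^2P_*^{-2r}+sQ^2(KP)^{-2r}=sQ^2P_*^{-2r}+o(\Delta).
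\]
Splitting this vector over $S$ and $J\setminus S$ shows that $(c^*,q^*)$ is moderate. Now expand
\[
\Phi(c^*)=\|(\one-c^*)\odot\alpha\|_2^2+2\sum_j(1-c_j^*)^2\alpha_j\zeta_j-\sum_jc_j^*(2-c_j^*)\zeta_j^2 .
\]
By \eqref{eq:e}, replacing $\zeta$ by $\xi$ costs $o(\Delta)$. The first sum is then centered with variance $O(v\Delta)=o(\Delta^2)$. The support of $c^*$ has size $O(sP)\le k$. Given the design, the covariance of $\xi$ on this support therefore lies between $(1-\epsilon)vI$ and $(1+\epsilon)vI$. The second sum has conditional variance $O(v^2sP)=o(\Delta^2)$, and by \eqref{eq:shared} its conditional mean is $sv\sum_p\psi_p(2-\psi_p)+o(\Delta)$. Using \eqref{eq:riemann} and $2((1+\gamma)^3-1)\le14\gamma$, we obtain
\[
\Phi(c^*)+2\lambda\Lambda(q^*)\le sQ^2P_*^{-2r}+sv\sum_p\psi_p^2+2(\lambda-v)s\sum_p\psi_p+o(\Delta)\le(1+14\gamma+o(1))\Delta .
\]
By \eqref{eq:reduce} and $\eta$-minimality, the same bound holds for $(\hat c,\hat q)$. Together with \eqref{eq:step1} and Step 2, this proves \eqref{eq:upper}.

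\medskip\noindent\emph{Step 4: the lower bound.}
We use Pinsker's Gaussian prior. Let $t_p=v((P_*/p)^r-1)$. For unshared pairs with $p<P_*$, draw $\alpha_{l,p}\sim N(0,(1-\tau/2)t_p)$ independently, and set all other coefficients to zero. Let $U$ be the set of indices used, so that $|U|\le sP_*\le k$, and let $\Gamma$ be the prior covariance on $U$.

By \eqref{eq:riemann}, $\sum_pp^{2r}\alpha_{l,p}^2$ has mean at most $(1-\tau/2+o(1))Q^2$. It is a weighted sum of independent chi-squared variables with weights $O(Q^2/P)$. By Bernstein's inequality, it exceeds $Q^2$ with probability at most $e^{-c_2P}$, where $c_2=c_2(r,\tau)>0$. Since $\log s\le L_0\ll P$, the random target lies in $\cF_0$ with probability tending to one.

The posterior is Gaussian with covariance $\Sigma=(\Gamma^{-1}+X_U^\top X_U/v)^{-1}$. Under \eqref{eq:rip}, $\|\Sigma\|\le2v$. Since $(1/t_p+1/v)^{-1}=v\psi_p$, relations \eqref{eq:rip}, \eqref{eq:shared} and \eqref{eq:riemann} also give
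\[
\operatorname{tr}\Sigma\ge\frac{1-\tau/2}{1+\epsilon}\sum_{\text{unshared }(l,p)}v\psi_p=(1-\tau/2-o(1))\Delta .
\]
The squared norm of an $N(0,\Sigma)$ vector has mean $\operatorname{tr}\Sigma$ and variance at most $8v^2|U|=o(\Delta^2)$. It is therefore at most $(1-\tau)\Delta$ with probability $o(1)$. By Anderson's inequality, a centered Gaussian measure gives no more mass to a shifted ball than to the centered ball of the same radius. So every estimator has squared error at most $(1-\tau)\Delta$ with probability $o(1)$ under the prior, uniformly over estimators. Discarding the prior mass outside $\cF_0$ proves \eqref{eq:lower}.
\end{proof}

\section{Discussions and Conclusions}

A Fourier diagonal network, trained one layer at a time, can learn nonlinear periodic mixtures at the minimax rate. The diagonal layer estimates the Fourier coefficients, and the second layer decides how much of each estimate to keep. Charging the second layer for a fractional cover by combs makes the network pay for each unknown frequency once, however many harmonics the link creates and however they overlap.

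Our guarantees concern Algorithm \ref{alg} and the single pass of Corollary \ref{cor:onepass}. They do not concern the unmodified procedure of \cite{JH}: tying the mirrored neurons makes the output linear in the embedding, and our regularization is explicit. The rate requires an upper bound on the noise level and $sP\lesssim n/L_0^4$. The exact constant also requires Gaussian noise of known variance and few shared harmonics. We do not know whether the network attains the exact constant under heavy overlap, or whether unpenalized training of a deeper Fourier network can exploit harmonics equally well.

\end{document}
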